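\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\RP}{\mathbb{RP}}

\title{Ambiguous Signals in Phase-only Reconstruction: Worst-case Dimension, Adaptive Measurements and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signals in $\C^d$ that share the phases of $\A\x$ form a convex cone, and $\x$ is recoverable when this cone is a ray. We ask how large the dimension of the cone must be for the worst signal, when $\A\in\C^{m\times d}$ is chosen as well as possible. If $m/d\to\rho>2$ and $\rho/(\rho-2)$ is not an integer, the answer for large $d$ is exactly $\lfloor\rho/(\rho-2)\rfloor$, and generic matrices attain it. Similar formulas hold for $1<\rho<2$ and for real-valued signals. It follows that, when $r$ further phases may be measured adaptively, the minimal number of fixed measurements for recovering all signals is $(2+\frac{2}{r+1})d+O_r(\log d)$. Thus one adaptive measurement lowers the count from about $4d$ to about $3d$. Finally, at the critical number $m=2d-1$ every matrix has a solution cone of dimension at least of order $(\log d)^2/\log\log d$. This also improves a known bound in real matrix completion.
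\end{abstract}

\section{Introduction}

Phase-only reconstruction asks for a signal $\x$, up to a positive factor, given only $\sgn(\A\x)$. The problem goes back to work on the Fourier phase in the early 1980s \cite{HLO,OL}, and it has returned in compressed sensing \cite{JF,CN2}. Chen and Ng \cite{CN} developed its theory for a general matrix $\A\in\C^{m\times d}$. They attached to each signal a discriminant matrix whose rank decides whether the signal is recoverable. They proved that the minimal measurement number is $2d-1$ for almost all signals in $\C^d$, and that it lies between $2d$ and $4d-2$ for all signals.

Between these two thresholds some signals are lost, and the loss can be measured by an integer. The solutions of $\sgn(\A\y)=\sgn(\A\x)$ form a convex cone, whose dimension can be read from the discriminant matrix. Two observations in \cite{CN} point to this integer. First, conjugate symmetric signals have real Fourier transforms \cite[Proposition 2]{CN}, so a Fourier matrix has a solution cone of dimension at least $d$ however many rows it has. Second, $d$ fixed measurements followed by $d-1$ adaptive ones recover every signal \cite[Remark 2]{CN}. We will see that the number of adaptive measurements needed is always one less than the largest dimension of a solution cone.

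The aim of this paper is to answer the following question: \emph{does every measurement matrix have its own class of ``symmetric'' signals, and how large must that class be?} Write $\kappa(\A)$ for the largest dimension of a solution cone. For complex signals our main results are these.
\begin{itemize}
\item A generic matrix has $\kappa(\A)<k$ once $(k-1)m\ge k(2d-k)$ and $m\ge d$ (Theorem \ref{T2}). Conversely, \emph{every} matrix has $\kappa(\A)\ge k$ when $(k-1)m\le 2kd-O_k(\log m)$ (Theorem \ref{T3}). Together with a duality, this determines the least value of $\kappa(\A)$ for large $d$ at every ratio $m/d>1$, apart from $2$ and the ratios where the value jumps (Theorem \ref{T4}).
\item With $r$ adaptive measurements allowed, the minimal number of fixed ones is $(2+\frac2{r+1})d+O_r(\log d)$ (Theorem \ref{T5}). For $r=0,1,2,3$ the leading terms are $4d$, $3d$, $\frac83d$, $\frac52d$.
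\end{itemize}
Both results hold for real signals with $2d$ replaced by $d$, up to a unit change in the first inequality. We also bound $\kappa(\A)$ at the critical number $m=2d-1$, where we do not obtain its order of growth (Theorem \ref{T6}), and give an application to matrix completion (Corollary \ref{C1}).

The difficulty lies in the bound for every matrix. The equations are real, so a dimension count does not produce solutions, and the obstruction in mod $2$ cohomology vanishes in much of the relevant range (Remark \ref{R1}). We show that the bundle describing the unknown phases becomes a complex bundle on a subtorus of codimension one. We then detect an Euler class in Morava $E$-theory, following the pattern of Davis's nonimmersion theorem \cite{Davis}.

Section \ref{S2} introduces $\kappa(\A)$. Sections \ref{S3} and \ref{S4} treat generic and arbitrary matrices, and Section \ref{S5} combines the two. Section \ref{S6} concerns the critical measurement number. Earlier work is compared in Section \ref{S7}, and open questions appear in Section \ref{S8}. One algebraic lemma is proved in the Appendix.

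\subsection{Preliminaries and notations}

Signals lie in $\F^d$, where $\F=\R$ or $\C$. All dimensions are real dimensions. We put
\[
(n,\varepsilon)=(d,0)\ \text{ if }\F=\R,\qquad (n,\varepsilon)=(2d,1)\ \text{ if }\F=\C .
\]
The matrix $\A\in\C^{m\times d}$ has rows $\gamma_j^\top$ and is regarded as a real-linear map $\F^d\to\C^m$. Conversely, every real-linear map from an $n$-dimensional space to $\C^m$ is such a matrix with $\F=\R$, so our definitions apply to all these maps.

We write $\ii=\sqrt{-1}$, $[k]=\{1,\dots,k\}$ and $a_+=\max(a,0)$. The phase $\sgn(a)=a/|a|$, with $\sgn(0)=0$, is taken entrywise. A property is \emph{generic} if it holds outside a proper real algebraic subset. A semialgebraic set of less than full dimension lies in such a subset \cite[Section 2.8]{BCR}. Finally, let $\T^m=(\R/\pi\Z)^m$, and for $\theta\in\T^m$ let
\[
\Lambda_\theta=\R e^{\ii\theta_1}\times\dots\times\R e^{\ii\theta_m}\subset\C^m .
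\]

\section{Ambiguity dimension}\label{S2}

The solution set $\{\y\in\F^d:\sgn(\A\y)=\sgn(\A\x)\}$ contains $\x$ and is an open convex cone in the real subspace
\[
L_\A(\x)=\{\y\in\F^d:\ \gamma_j^\top\y\in\R\,\gamma_j^\top\x\ \text{ for all }j\}.
\]
We define the \emph{ambiguity dimension} of $\A$ by
\[
\kappa(\A)=\max_{\x}\dim L_\A(\x).
\]
For injective $\A$, the number $\dim L_\A(\x)$ is the quantity $\dim \mathrm V_\x$ of \cite[Lemma 1]{CN}. It equals $n+|\mathrm N(\A\x)|-\rank\mathcal D_\A(\x)$, where $\mathrm N(\cdot)$ is the support and $\mathcal D_\A(\x)$ is their discriminant matrix. An injective $\A$ recovers all signals exactly when $\kappa(\A)=1$.

Call a real subspace $L\subset\F^d$ \emph{flat} if $\A L\subset\Lambda_\theta$ for some $\theta$, that is, if each row has real rank at most one on $L$. Call $L$ \emph{totally real} if a real basis of $L$ is linearly independent over $\C$. In that case every real-linear map $L\to\C$ is the restriction of a row vector.

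\begin{lem}\label{L1}
\begin{itemize}
\item[(a)] $\kappa(\A)$ is the largest dimension of a flat subspace.
\item[(b)] Let $U=\A\F^d$, and let $\iota:U^\perp\to\C^m$ be the inclusion of its real orthogonal complement. Then $\kappa(\A)=n-m+\kappa(\iota)$.
\item[(c)] If $\A$ is injective, every flat subspace is totally real.
\end{itemize}
\end{lem}

\begin{proof}
(a) Each $L_\A(\x)$ is flat. Conversely, let $L$ be flat. Choose $\x\in L$ with $\gamma_j^\top\x\ne0$ for every row that does not vanish on $L$. Then $L\subset L_\A(\x)$.

(b) The map $\F^d\to\C^m/\Lambda_\theta$ goes from dimension $n$ to dimension $m$. Its kernel is $\A^{-1}(\Lambda_\theta)$, and its cokernel is isomorphic to $U^\perp\cap\Lambda_\theta^\perp=U^\perp\cap\ii\Lambda_\theta$. As $\theta$ varies, $\ii\Lambda_\theta$ runs over the same family as $\Lambda_\theta$. Now maximize over $\theta$ and use (a).

(c) This is clear for $\F=\R$. For $\F=\C$, a vector $\y\in L\cap\ii L$ has $\A\y\in\Lambda_\theta\cap\ii\Lambda_\theta=\{0\}$, so $\y=0$.
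\end{proof}

An \emph{adaptive measurement} is a further phase $\sgn(\gamma^\top\x)$, where $\gamma\in\C^d$ may be any function of the phases already observed.

\begin{theorem}\label{T1}
Let $r\ge0$. If $\kappa(\A)>r+1$, then no rule recovers every signal from $\sgn(\A\x)$ and $r$ adaptive measurements. If $\A$ is injective and $\kappa(\A)\le r+1$, then some rule does, and its adaptive measurements can be taken simultaneously.
\end{theorem}

\begin{proof}
Suppose that the signals consistent with the observations so far form a nonempty open cone $C$ in a subspace $L$. The next row $\gamma^\top$ is the same for all of them. If it vanishes on $L$, then $C$ is unchanged. Otherwise choose $\x\in C$ with $\gamma^\top\x\neq0$. The signals of $C$ with phase $\sgn(\gamma^\top\x)$ form a nonempty open cone in a subspace of codimension at most one in $L$. Starting from dimension $r+2$ or more, two linearly independent signals therefore remain after $r$ steps.

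For the second claim, if all phases vanish then $\x=0$. Otherwise let $\gamma_j^\top\x\ne0$. The observed phases determine $L=L_\A(\x)$ and the functional $\ell_0(\y)=\gamma_j^\top\y/\sgn(\gamma_j^\top\x)$, which is real on $L$ and positive at $\x$. Extend it to a basis $\ell_0,\dots,\ell_s$ of the real dual of $L$, where $s\le r$. By Lemma \ref{L1}(c), each $\ell_0+\ii\ell_p$ is the restriction of a row vector. Its phase at $\x$ gives $\ell_p(\x)/\ell_0(\x)$. These $s$ ratios determine the ray of $\x$.
\end{proof}

\section{Generic measurement matrices}\label{S3}

\begin{theorem}\label{T2}
Let $2m\ge n$. A generic $\A\in\C^{m\times d}$ is injective on $\F^d$ and satisfies
\[
\kappa(\A)\big(\kappa(\A)+m-n\big)\le m-\varepsilon .
\]
\end{theorem}

\begin{proof}
Generic injectivity is clear. Fix $k\in[n]$ with $k(k+m-n)>m-\varepsilon$. Let $\mathcal I$ be the semialgebraic set of pairs $(L,\A)$ in which $L$ is totally real, $k$-dimensional and flat for $\A$. For fixed $L$, restriction maps the row vectors onto the real $2\times k$ matrices. Those of rank at most one have codimension $k-1$. Hence
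\[
\dim\mathcal I\le k(n-k)+2md-m(k-1).
\]
If $\F=\C$ and $(L,\A)\in\mathcal I$, then the pairs $(e^{\ii\varphi}L,\A)$ with $0\le\varphi<\pi$ lie in $\mathcal I$, and they are distinct because $L\cap\ii L=\{0\}$. So in both cases the nonempty fibers of $(L,\A)\mapsto\A$ have dimension at least $\varepsilon$. The image has dimension at most
\[
2md+m-\varepsilon-k(k+m-n)<2md .
\]
By Lemma \ref{L1}(a) and (c), it contains every injective $\A$ with $\kappa(\A)=k$.
\end{proof}

\section{Arbitrary measurement matrices}\label{S4}

We now show that no design improves on Theorem \ref{T2} by more than a logarithmic number of rows. Put
\[
\Delta_k(m)=4k^3\,6^k\,\lceil\log_2(m+1)\rceil .
\]

\begin{theorem}\label{T3}
Let $k\ge1$. If $(k-1)m+\Delta_k(m)\le kn$, then every $\A\in\C^{m\times d}$ has $\kappa(\A)\ge k$.
\end{theorem}

We will look for $k$ orthonormal signals and a point $\theta\in\T^m$ such that $\A$ maps all $k$ signals into $\Lambda_\theta$. These are the zeros of a section of a vector bundle. Lemma \ref{L2} makes that bundle complex. Lemmas \ref{L3} and \ref{L4} transfer its Euler class to a regular local ring, and Lemma \ref{L5} shows that it does not vanish there.

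\subsection{The bundle of phases}

Let $\mathcal Q$ be the real vector bundle over $\T^m$ with fibers $\C^m/\Lambda_\theta$. It is a sum of $m$ M\"obius bundles, one from each circle factor.

\begin{lem}\label{L2}
Let $m=2g+1$. There is a subtorus $Y\cong(\T^2)^g$ of $\T^m$ such that
\[
\mathcal Q|_Y\cong\R\oplus H_1\oplus\dots\oplus H_g
\]
as real bundles. Here $H_l$ is a complex line bundle of degree one pulled back from the $l$-th factor $\T^2$.
\end{lem}

\begin{proof}
For $\tau,\tau'\in H^1(\T^m;\Z)$, let $M(\tau)$ be the real line bundle with $w_1=\tau \bmod 2$, and let $H(\tau,\tau')$ be the complex line bundle with $c_1=\tau\tau'$. Write $\sim$ for stable isomorphism of real bundles. We claim that
\begin{equation}\label{three}
M(\tau_1)\oplus M(\tau_2)\oplus M(\tau_3)\sim H(\tau_1+\tau_2,\tau_1+\tau_3)\oplus M(\tau_1+\tau_2+\tau_3).
\end{equation}
By naturality it suffices to check this on a three-dimensional torus. There, stable real bundles are classified by $w_1$ and $w_2$, since $\pi_1BO=\pi_2BO=\Z/2$ and $\pi_3BO=0$. Because $\tau_1^2=0$, both sides have $w_1=\tau_1+\tau_2+\tau_3$ and $w_2=\tau_1\tau_2+\tau_1\tau_3+\tau_2\tau_3$. This proves \eqref{three}.

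The substitution $(\tau_1,\tau_2,\tau_3)\mapsto(\tau_1+\tau_2,\tau_1+\tau_3,\tau_1+\tau_2+\tau_3)$ has determinant $-1$. We have $\mathcal Q=\bigoplus_jM(t_j)$ for the standard basis $t_1,\dots,t_m$ of $H^1(\T^m;\Z)$. Apply \eqref{three} $g$ times, each time to the newest real line bundle and two unused ones. This gives a basis $\alpha_1,\beta_1,\dots,\alpha_g,\beta_g,\sigma$ with
\[
\mathcal Q\sim M(\sigma)\oplus\bigoplus_{l=1}^gH(\alpha_l,\beta_l).
\]
Use this basis as coordinates on $\T^m$, and let $Y=\{\sigma=0\}$. On $Y$ both bundles have rank $2g+1>\dim Y$, so stable isomorphism implies isomorphism.
\end{proof}

\subsection{Euler classes on a product of projective spaces}

Fix $k$, and let $E$ be Morava $E$-theory of height $k$ at the prime $2$. We use the following standard facts and the usual properties of Euler classes.

\begin{itemize}
\item[(E1)] (\cite{LT,Land}) $E$ is a multiplicative, $2$-periodic, complex oriented cohomology theory with $E^1(\mathrm{pt})=0$ and $E^0(\mathrm{pt})=\mathcal O=\Z_2[[u_1,\dots,u_{k-1}]]$, where $\Z_2$ denotes the $2$-adic integers. Euler classes are taken in degree $0$. Complex line bundles satisfy $e(\ell\otimes\ell')=F(e(\ell),e(\ell'))$ for a formal group law $F$ over $\mathcal O$. With $u_0=2$ and $u_k=1$, the series $[2](T)=F(T,T)$ satisfies
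\[
[2](T)\equiv u_rT^{2^r}\pmod{u_0,\dots,u_{r-1},\,T^{2^r+1}},\qquad 0\le r\le k .
\]
\item[(E2)] (\cite[Section 5]{HKR}) Let $\xi_i$ be the tautological line bundle of the $i$-th factor of $X_0=(\RP^\infty)^k$, and let $z_i=e(\xi_i\otimes\C)$. Then $E^1(X_0)=0$ and
\[
R:=E^0(X_0)=\mathcal O[[z_1,\dots,z_k]]/\big([2](z_1),\dots,[2](z_k)\big).
\]
\end{itemize}

For $I\subset[k]$ let $\xi_I=\bigotimes_{i\in I}\xi_i$ and $z_I=e(\xi_I\otimes\C)$. Thus $z_I$ is the $F$-sum of the $z_i$ with $i\in I$, and $z_\varnothing=0$. Put
\[
\delta=\prod_{\varnothing\ne I\subset[k]}z_I\in R .
\]
The next lemma is essentially Drinfeld's theorem on level structures \cite[Section 4]{Dr}. A proof is included in the Appendix.

\begin{lem}\label{L3}
There is an ideal $\mathfrak p\subset R$ with $\delta\mathfrak p=0$ such that $D=R/\mathfrak p$ is a regular local ring with residue field $\F_2$ and regular system of parameters $z_1,\dots,z_k$. In $D$, the element $\delta$ is a unit multiple of $2$.
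\end{lem}

In general $z_1,\dots,z_k$ is not a regular sequence in $R$. The point of the following lemma is that this costs only a power of $\delta$ that does not depend on $N$.

\begin{lem}\label{L4}
Let $N\ge1$ and $b=(3^k-1)/2$. If $w\in R$ restricts to zero in $E^0((\RP^{2N-1})^k)$, then $\delta^{b}w\in(z_1^N,\dots,z_k^N)$.
\end{lem}

\begin{proof}
Let $X_r=(\RP^{2N-1})^r\times(\RP^\infty)^{k-r}$ and $J_r=(z_1^N,\dots,z_r^N)\subset R$. Up to homotopy, $X_r\to X_{r-1}$ is the sphere bundle of $N$ copies of $\xi_r\otimes\C$. With $\zeta=z_r^N$, we have the Gysin sequence of $R$-modules
\[
E^j(X_{r-1})\xrightarrow{\ \zeta\ }E^j(X_{r-1})\to E^j(X_r)\to E^{j+1}(X_{r-1})\xrightarrow{\ \zeta\ }E^{j+1}(X_{r-1}).
\]
In particular, restriction induces maps $\pi_r:R/J_r\to E^0(X_r)$. Since $z_1^N,\dots,z_k^N$ is a regular sequence in $D$ and $\delta\mathfrak p=0$, every $w\in R$ satisfies
\begin{equation}\label{almost}
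\zeta w\in J_{r-1}\ \Longrightarrow\ w\in J_{r-1}+\mathfrak p\ \Longrightarrow\ \delta w\in J_{r-1}.
\end{equation}

We prove by induction that $\delta^{(3^r-1)/2}$ annihilates $\ker\pi_r$, $\operatorname{coker}\pi_r$ and $E^1(X_r)$. For $r=0$ this is (E2). Suppose that $\delta^a$ annihilates the three modules for $r-1$, and write $\pi=\pi_{r-1}$. We must show that $\delta^{3a+1}$ annihilates them for $r$.

\emph{The kernel.} If $\pi_r(w)=0$, then $\pi(w)=\zeta v$ for some $v\in E^0(X_{r-1})$. Write $\delta^av=\pi(w')$. Then $\pi(\delta^aw-\zeta w')=0$, so $\delta^{2a}w\in J_r$.

\emph{The cokernel.} If $v\in E^0(X_r)$, then $\delta^av$ maps to zero in $E^1(X_{r-1})$, so it comes from $E^0(X_{r-1})$. Hence $\delta^{2a}v$ comes from $R$.

\emph{The odd part.} Let $v\in E^0(X_{r-1})$ satisfy $\zeta v=0$, and write $\delta^av=\pi(w)$. Then $\zeta\delta^aw\in J_{r-1}$, so $\delta^{a+1}w\in J_{r-1}$ by \eqref{almost}, and $\delta^{2a+1}v=0$. Now $E^1(X_r)$ is an extension of the module of all such $v$ by a quotient of $E^1(X_{r-1})$. It is therefore annihilated by $\delta^{3a+1}$.

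The statement about $\ker\pi_k$ is the lemma.
\end{proof}

Let $s(a)$ denote the number of ones in the binary expansion of $a$.

\begin{lem}\label{L5}
Let $\lambda\ge1$ be an integer, let $t=6^k\lambda$, and let $q\ge kt$ be a power of two. Let $c$ be a positive multiple of $q$ with $s(c)\le\lambda$, and put $g=kc$ and $N=g-c+t$. If $\eta_1,\dots,\eta_k$ are units of $D$ and
\[
f=\sum_{i=1}^k\eta_i\prod_{i'\ne i}z_{i'},
\]
then $2^{b+1}f^g$ does not lie in the ideal $J=(z_1^N,\dots,z_k^N)$ of $D$.
\end{lem}

\begin{proof}
Expand
\[
f^g=\sum_{c_1+\dots+c_k=g}\binom{g}{c_1,\dots,c_k}\prod_{i=1}^k\eta_i^{c_i}z_i^{\,g-c_i}.
\]
Every monomial here has degree $k(g-c)$. A term with some $c_i\le c-t$ lies in $J$. In the other terms $c_i=c+\sigma_i$, where $\sigma_i>-t$ and $\sum_i\sigma_i=0$, so that $|\sigma_i|<kt\le q$.

By Legendre's formula, the multinomial coefficient has $2$-adic valuation $\sum_is(c_i)-s(g)$. Since $q$ divides $c$,
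\begin{align*}
s(c+\sigma)&=s(c)+s(\sigma)>s(c) &&\text{if }0<\sigma<q,\\
s(c+\sigma)&=s(c-q)+s(q+\sigma)\ge s(c-q)+1\ge s(c) &&\text{if }-q<\sigma<0 .
\end{align*}
So the central term $c_1=\dots=c_k=c$ has valuation $\nu=ks(c)-s(g)\le k\lambda-1$. Each of the other remaining terms has some $\sigma_i>0$, and thus has valuation at least $\nu+1$.

Let $\mathfrak m$ be the maximal ideal of $D$. The associated graded ring is $\F_2[Z_1,\dots,Z_k]$, where $Z_i$ is the initial form of $z_i$. By Lemma \ref{L3}, the initial form of $2$ is the product $P$ of all nonzero linear forms. It has degree $h=2^k-1$. Put $\mu=b+1+\nu$, so that $\mu\le b+k\lambda\le3^k\lambda$. Modulo $J$, the element $2^{b+1}f^g$ is congruent to
\[
w=(\text{unit})\cdot2^\mu(z_1\cdots z_k)^{g-c}+w',\qquad w'\in\mathfrak m^{h(\mu+1)+k(g-c)} .
\]
The initial form of $w$ is therefore $P^\mu(Z_1\cdots Z_k)^{g-c}$. It is nonzero, and all its exponents are at most $g-c+h\mu<g-c+t=N$. Hence it is not in $(Z_1^N,\dots,Z_k^N)$.

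On the other hand, $(Z_1^N,\dots,Z_k^N)$ is the ideal of initial forms of $J$. Indeed, it is contained in that ideal, and both have colength $N^k$. Thus $w\notin J$.
\end{proof}

\subsection{Existence of a flat subspace}

\noindent\emph{Proof of Theorem \ref{T3}.}

\emph{Step 1: parameters.} Let $\lambda=\lceil\log_2(m+1)\rceil$ and $t=6^k\lambda$. Let $q$ be the power of two with $kt\le q<2kt$, and let $c$ be the least multiple of $q$ with $2kc\ge m$. Then $c/q\le m<2^\lambda$, so $s(c)\le\lambda$ and Lemma \ref{L5} applies. Take $g$ and $N$ as in that lemma. Since $c<m/(2k)+q$,
\[
2N=2(k-1)c+2t\le\frac{k-1}{k}\,m+4k^2t=\frac{(k-1)m+\Delta_k(m)}{k}\le n .
\]
Restrict $\A$ to a real subspace $\R^{2N}\subset\F^d$, and append zero rows until there are $2g+1$ rows. It suffices to find a $k$-dimensional flat subspace for this map.

\emph{Step 2: a section.} Suppose there is none. Let $X=(\RP^{2N-1})^k$, with points represented by unit vectors $\vv_1,\dots,\vv_k$, and let $Y\subset\T^{2g+1}$ be as in Lemma \ref{L2}. Over $X\times Y$, the expressions
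\[
\vv_i\otimes(\A\vv_i\bmod\Lambda_\theta),\qquad \langle\vv_i,\vv_{i'}\rangle\,\vv_i\otimes\vv_{i'}\quad(i<i')
\]
define a section of $\bigoplus_i(\xi_i\otimes\mathcal Q)\oplus\bigoplus_{i<i'}(\xi_i\otimes\xi_{i'})$. At a zero, the $\vv_i$ would be an orthonormal basis of a flat subspace. So the section has no zero.

By Lemma \ref{L2}, this bundle is isomorphic to a real subbundle of the complex bundle
\[
\mathcal B=\bigoplus_{\varnothing\ne I\subset[k]}(\xi_I\otimes\C)\ \oplus\ \bigoplus_{l=1}^g\bigoplus_{i=1}^k(\xi_i\otimes\C)\otimes_\C H_l .
\]
Hence $\mathcal B$ has a nowhere zero section, and $e(\mathcal B)=0$.

\emph{Step 3: the Euler class.} Each $H_l$ is pulled back along a degree-one map $\T^2\to S^2$. This map has a stable right inverse, so
\[
E^0\big(X\times(S^2)^g\big)=E^0(X)[y_1,\dots,y_g]/(y_1^2,\dots,y_g^2)
\]
injects into $E^0(X\times Y)$, with $y_l\mapsto e(H_l)$. Write $F(z,y)\equiv z+\eta(z)y\pmod{y^2}$, where $\eta(z)\in1+z\mathcal O[[z]]$. Let $f\in R$ be given by the formula of Lemma \ref{L5} with $\eta_i=\eta(z_i)$. Then
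\[
e(\mathcal B)=\delta\prod_{l=1}^g\prod_{i=1}^k(z_i+\eta_iy_l)=\delta\prod_{l=1}^g(z_1\cdots z_k+fy_l).
\]
The coefficient of $y_1\cdots y_g$ shows that $\delta f^g=0$ in $E^0(X)$. Lemma \ref{L4} gives $\delta^{b+1}f^g\in(z_1^N,\dots,z_k^N)$ in $R$. By Lemma \ref{L3}, $2^{b+1}f^g\in J$ in $D$. This contradicts Lemma \ref{L5}. \hfill$\square$

\begin{rem}\label{R1}
Cohomology mod $2$ does not suffice for this argument. Let $m\ge n$ and $k\ge2$, and expand the top Stiefel--Whitney class of $\bigoplus_i\xi_i\otimes\mathcal Q$ over $(\RP^{n-1})^k\times\T^m$ as above. It is nonzero only if there are $k$ integers, each larger than $m-n$, with disjoint binary digits and sum at most $m$. This forces $2^{k-1}(m-n)<m$. Theorem \ref{T3} needs only $k(m-n)\le m-\Delta_k(m)$.
\end{rem}

\section{Minimal ambiguity and minimal measurement number}\label{S5}

Let $\kappa_\F(m,d)$ be the minimum of $\kappa(\A)$ over $\A\in\C^{m\times d}$. Lemma \ref{L1}(b) gives the trivial bound $\kappa(\A)\ge(n-m)_+$. The excess over this bound depends on $|m-n|$ in the same way on both sides of $m=n$.

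\begin{theorem}\label{T4}
Let $2m\ge n$ and write $\kappa_\F(m,d)=(n-m)_++\omega$. Then $\omega(\omega+|m-n|)\le m$, and
\[
\omega\ge k\qquad\text{whenever }k\ge1\text{ and }k|m-n|+\Delta_k(m)\le m .
\]
In particular, suppose that $d\to\infty$ and that $m/|m-n|$ tends to a finite limit $\tau\notin\Z$. Then for all large $d$
\[
\kappa_\F(m,d)=(n-m)_++\lfloor\tau\rfloor,
\]
and a generic matrix attains this value.
\end{theorem}

\begin{proof}
If $\kappa=(n-m)_++\omega$, then $\kappa(\kappa+m-n)=\omega(\omega+|m-n|)$. So Theorem \ref{T2} gives the first inequality for a generic matrix, and hence for the minimum.

For $m\ge n$, the lower bound is Theorem \ref{T3}. For $m<n$, the space $U^\perp$ of Lemma \ref{L1}(b) has dimension $n'\ge2m-n$, so
\[
kn'\ge km-k(n-m)\ge(k-1)m+\Delta_k(m).
\]
Theorem \ref{T3} gives $\kappa(\iota)\ge k$, and thus $\kappa(\A)\ge n-m+k$.

For the last claim, the upper bound gives $\omega\le m/|m-n|$, also for a generic matrix. The lower bound applies with $k=\lfloor\tau\rfloor<\tau$ because $\Delta_k(m)=o(m)$.
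\end{proof}

Let $\mathbf m_r(d)$ be the least $m$ such that some $\A\in\C^{m\times d}$, followed by $r$ adaptive measurements, recovers every signal in $\F^d$.

\begin{theorem}\label{T5}
Let $r\ge0$, $k=r+2$ and $n\ge2k$. Then
\[
\frac{kn-\Delta_k(2n)}{k-1}<\mathbf m_r(d)\le\left\lceil\frac{k(n-k)+1-\varepsilon}{k-1}\right\rceil .
\]
Thus $\mathbf m_r(d)=(2+\frac2{r+1})d+O_r(\log d)$ for complex signals, and $\mathbf m_r(d)=(1+\frac1{r+1})d+O_r(\log d)$ for real signals.
\end{theorem}

\begin{proof}
If $m$ is at most the left side, then $m\le2n$, and the hypothesis of Theorem \ref{T3} holds. Every $\A$ then has $\kappa(\A)\ge r+2$, and recovery fails by Theorem \ref{T1}.

If $m$ equals the right side, then $m\ge n-k\ge n/2$ and $k(k+m-n)>m-\varepsilon\ge0$. The same inequality holds with any larger integer in place of $k$. By Theorem \ref{T2}, a generic $\A$ is injective with $\kappa(\A)\le r+1$, and Theorem \ref{T1} applies.
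\end{proof}

\begin{rem}
For infinitely many $d$ the gap in Theorem \ref{T5} is bounded in terms of $r$ alone. Let $c\ge2k6^k$ be a power of two and let $n=2(k-1)c+2\cdot6^k$. Lemma \ref{L5} applies with $\lambda=1$, and Steps 2 and 3 above give $\mathbf m_r(d)>2kc=\frac{k}{k-1}(n-2\cdot6^k)$.
\end{rem}

\section{Two results at the critical measurement number}\label{S6}

\subsection{Unbounded ambiguity}

With $m=2d-1$ rows, a generic matrix recovers almost all complex signals \cite{CN}, and Theorem \ref{T2} gives $\kappa(\A)\le\sqrt{2d}+1$. One application of Theorem \ref{T3} gives a lower bound of order $\log d$. Repeated application gives more.

\begin{theorem}\label{T6}
For all sufficiently large $m$ and all $n\ge m-\sqrt m$, every $\A\in\C^{m\times d}$ satisfies
\[
\kappa(\A)\ge\frac{(\log_2m)^2}{50\log_2\log_2m}.
\]
\end{theorem}

\begin{proof}
Let $K(m,e)$ be the minimum of $\kappa$ over real-linear maps into $\C^m$ from spaces of dimension at least $m-e$. Theorem \ref{T3} says that $K(m,e)\ge j$ if $je+\Delta_j(m)\le m$. We claim that, for $0<a<m$,
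\begin{equation}\label{rec}
K(m-a,e+a)\ge j\quad\Longrightarrow\quad K(m,e)\ge j+K(a,e+j).
\end{equation}
The common kernel of the first $a$ rows has dimension at least $(m-a)-(e+a)$. So it contains a $j$-dimensional subspace $L_1$ that the last $m-a$ rows map into some $\Lambda_{\theta'}$. The preimage $W$ of $\Lambda_{\theta'}$ under those rows has dimension at least $a-e$. A complement of $L_1$ in $W$ has dimension at least $a-e-j$. It therefore contains a subspace $L_2$, of dimension $K(a,e+j)$, that is flat for the first $a$ rows. These rows vanish on $L_1$, so $L_1\oplus L_2$ is flat for all rows. This proves \eqref{rec}.

Now let $j=\lfloor\frac1{10}\log_2m\rfloor$, so that $\Delta_j(m)\le\sqrt m$ for large $m$. Define
\[
m_0=m,\qquad m_{p+1}=\lfloor m_p/(4j)\rfloor,\qquad e_p=\lfloor\sqrt m\rfloor+pj .
\]
As long as $m_p\ge m^{3/4}$, we have $p\le\log_2m$ and $e_p\le2\sqrt m$. Hence
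\[
j(e_p+m_{p+1})+\Delta_j(m)\le(2j+1)\sqrt m+\tfrac14m_p\le m_p-m_{p+1}.
\]
By \eqref{rec} with $a=m_{p+1}$, we obtain $K(m_p,e_p)\ge j+K(m_{p+1},e_{p+1})$. In this range $m_{p+1}\ge m_p/(8j)\ge m_p/\log_2m$. So the inequality can be used at least $\log_2m/(4\log_2\log_2m)$ times, which gives the bound.
\end{proof}

\subsection{Real matrices with a free diagonal}

\begin{cor}\label{C1}
Let $m$ be large, and let $k$ be the ceiling of the bound in Theorem \ref{T6}. For generic real off-diagonal entries of an $m\times m$ matrix, some real diagonal makes the corank at least $k$.
\end{cor}

\begin{proof}
Let $\mathcal G$ be the set of real $m\times m$ matrices whose diagonal can be changed to give corank at least $k$. This set is semialgebraic and depends only on the off-diagonal entries, so it suffices to show that it is dense.

Given a real matrix $\B$, apply Theorem \ref{T6} to $\mathbf I+\ii\B$ with $\F=\R$. Its range $U$ meets some $\Lambda_\theta$ in dimension at least $k$. For small $\varphi\ne0$, the space $e^{\ii\varphi}U$ is the range of $\mathbf I+\ii\B_\varphi$, where
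\[
\B_\varphi=(\sin\varphi\,\mathbf I+\cos\varphi\,\B)(\cos\varphi\,\mathbf I-\sin\varphi\,\B)^{-1},
\]
and $\cos(\theta_j+\varphi)\neq0$ for all $j$. Then $\B_\varphi-\operatorname{diag}(\tan(\theta_j+\varphi))$ has corank at least $k$. So $\B_\varphi\in\mathcal G$, and $\B_\varphi\to\B$ as $\varphi\to0$.
\end{proof}

\section{Comparison with previous works}\label{S7}

\subsection{Phase-only reconstruction and phase retrieval}

The results of \cite{CN} concern uniqueness, that is, solution cones of dimension one. For a generic signal, the dimension of the cone follows from the formula of Draisma, Eggleston, Pendavingh, Rau and Yuen for the amoeba of a linear space \cite{DEPRY}. That formula does not describe the worst signal.

The case $r=0$, $\F=\C$ of Theorem \ref{T5} is known in another language. The real span of $\x$ and $\y$ is flat exactly when $|\A(\x+\ii\y)|=|\A(\x-\ii\y)|$, and the absence of flat planes is the injectivity criterion for phase retrieval in \cite[Theorem 4]{BCMN}. So $\mathbf m_0(d)=4d+O(\log d)$ also follows from \cite{CEHV,HMW}, with a better error term. The new content of Theorem \ref{T5} is the range $r\ge1$, for which we know of no earlier sharp bound.

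\subsection{Transversals and matrix completion}

For $\F=\R$, a row with independent real and imaginary parts spans a line in $\RP^{n-1}$. A subspace $L$ is flat exactly when the projectivization of $L^\perp$ meets all these lines. Theorem \ref{T3} therefore says that any $m$ lines in $\RP^{n-1}$ have a real transversal of codimension $k$ when $(k-1)m+\Delta_k(m)\le kn$.

For $k=2$, Fancsali and Sziklai \cite{FS} obtain a transversal for about $\frac32n$ lines over any field, and for $2n-4$ lines over an algebraically closed field. Some slack is needed over $\R$, since four lines in $\RP^3$ may have no real transversal line.

Bernstein, Blekherman and Sinn \cite{BBS} showed that a generic $m\times m$ matrix with free diagonal has complex completions of corank $\lfloor\sqrt m\rfloor$. Over $\R$, Dressler and Krone \cite[Proposition 4.1]{DK} obtained corank $k$ for $m\ge(4^k-1)/3$. Corollary \ref{C1} raises their bound from order $\log m$ to order $(\log m)^2/\log\log m$. The recursion \eqref{rec} is a version of the elimination used in \cite{FS,DK}, with Theorem \ref{T3} supplying many dimensions at each step.

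\subsection{Topological methods}

Euler classes in complex cobordism on a product of two projective spaces were used by Astey \cite{Astey} and Davis \cite{Davis}. The case $k=2$ of Theorem \ref{T3} is, up to constants, a consequence of Davis's nonimmersion theorem, and the digit argument in Lemma \ref{L5} is modelled on his. The ring $D$ is due to Drinfeld \cite{Dr}, and its use in $E$-theory is standard \cite{HKR}. Lemma \ref{L4} replaces the finer results of Johnson and Wilson \cite{JW} on elementary abelian groups by a short estimate. The step specific to phases is Lemma \ref{L2}. It handles a torus whose dimension grows with $m$ at the cost of a single dimension.

\section{Concluding remarks}\label{S8}

We have determined, up to a logarithmic number of rows, how many phase-only measurements keep every solution cone below a given dimension. The answer is the one predicted by counting dimensions, so generic matrices are asymptotically optimal, and a few adaptive measurements replace a constant fraction of the fixed ones.

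Two questions remain open. We do not know the exact value of $\mathbf m_r(d)$, or whether the logarithmic term is needed for $r\ge1$. At $m=2d-1$ our bounds are far apart: the least ambiguity dimension lies between a constant times $(\log d)^2/\log\log d$ and $\sqrt{2d}+1$. Closing this gap seems to need another method, since the element $2$ already has order $2^k-1$ in the ring $D$.

\appendix
\section{Proof of Lemma \ref{L3}}

We construct quotients $D_r$ of $\mathcal O[[z_1,\dots,z_r]]$, for $0\le r\le k$, with two properties:
\begin{itemize}
\item[(i)] $D_r$ is a complete regular local ring with residue field $\F_2$ and regular system of parameters $z_1,\dots,z_r,u_r,\dots,u_{k-1}$;
\item[(ii)] in $D_r$ we have $[2](z_i)=0$ for $i\le r$, and $u_0,\dots,u_{r-1}\in(z_1,\dots,z_r)$.
\end{itemize}
Start with $D_0=\mathcal O$. Suppose that $D_{r-1}$ has been constructed, where $1\le r\le k+1$. The elements $z_I$ with $I\subset[r-1]$ are roots of $[2](T)$ in the maximal ideal, and they are distinct modulo its square. Since $D_{r-1}$ is a domain,
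\begin{equation}\label{fac}
[2](T)=\phi_r(T)\prod_{I\subset[r-1]}(T-z_I)
\end{equation}
for some $\phi_r\in D_{r-1}[[T]]$. By (E1), $\phi_r$ has Weierstrass degree $2^k-2^{r-1}$.

For $r\le k$, put $D_r=D_{r-1}[[z_r]]/(\phi_r(z_r))$. By Weierstrass preparation it is free of finite positive rank over $D_{r-1}$, so it has Krull dimension $k$. Reducing \eqref{fac} modulo $(z_1,\dots,z_{r-1})$ and using (E1) gives $\phi_r(0)\equiv u_{r-1}$. Hence $u_{r-1}\in(z_1,\dots,z_r)$ in $D_r$, which proves (ii). The maximal ideal is now generated by the $k$ elements listed in (i), so (i) holds as well.

Let $D=D_k$. The series $\phi_{k+1}$ is a unit. Comparing the coefficients of $T$ in \eqref{fac} shows that $2$ is a unit multiple of $\delta$ in $D$.

Finally, lift each $\phi_r(z_r)$ to $\mathcal O[[z_1,\dots,z_r]]$, and let $\mathfrak p_r\subset R$ be generated by the first $r$ lifts. Then $\mathfrak p_0=0$, and $D=R/\mathfrak p$ with $\mathfrak p=\mathfrak p_k$. Put $\delta_r=\prod_{I\subset[r-1]}(z_r-z_I)$. Since $[2](z_r)=0$ in $R$, equation \eqref{fac} gives $\delta_r\mathfrak p_r\subset\mathfrak p_{r-1}$. Therefore $\delta_1\cdots\delta_k\,\mathfrak p=0$.

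In any formal group law, the ordinary difference of two elements is a unit multiple of their formal difference. In $R$, each $z_I$ is its own formal inverse. So $z_r-z_I$ is a unit multiple of $z_{I\cup\{r\}}$, and $\delta_1\cdots\delta_k$ is a unit multiple of $\delta$. Thus $\delta\mathfrak p=0$. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{Astey} L. Astey, Geometric dimension of bundles over real projective spaces, \emph{Quart. J. Math. Oxford} 31 (1980), 139--155.
\bibitem{BCMN} A. S. Bandeira, J. Cahill, D. G. Mixon and A. A. Nelson, Saving phase: injectivity and stability for phase retrieval, \emph{Appl. Comput. Harmon. Anal.} 37 (2014), 106--125.
\bibitem{BBS} D. I. Bernstein, G. Blekherman and R. Sinn, Typical and generic ranks in matrix completion, \emph{Linear Algebra Appl.} 585 (2020), 71--104.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
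\bibitem{CN} J. Chen and M. K. Ng, Signal reconstruction from phase-only measurements: uniqueness condition, minimal measurement number and beyond, arXiv:2109.04365.
\bibitem{CN2} J. Chen and M. K. Ng, Uniform exact reconstruction of sparse signals and low-rank matrices from phase-only measurements, arXiv:2209.12824.
\bibitem{CEHV} A. Conca, D. Edidin, M. Hering and C. Vinzant, An algebraic characterization of injectivity in phase retrieval, \emph{Appl. Comput. Harmon. Anal.} 38 (2015), 346--356.
\bibitem{Davis} D. M. Davis, A strong nonimmersion theorem for real projective spaces, \emph{Ann. of Math.} 120 (1984), 517--528.
\bibitem{DEPRY} J. Draisma, S. Eggleston, R. Pendavingh, J. Rau and C. H. Yuen, The amoeba dimension of a linear space, arXiv:2303.13143.
\bibitem{DK} M. Dressler and R. Krone, Multiple typical ranks in matrix completion, arXiv:2010.09777.
\bibitem{Dr} V. G. Drinfeld, Elliptic modules, \emph{Math. USSR-Sb.} 23 (1974), 561--592.
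\bibitem{FS} Sz. L. Fancsali and P. Sziklai, Lines in higgledy-piggledy position, arXiv:1402.4028.
\bibitem{HLO} M. H. Hayes, J. S. Lim and A. V. Oppenheim, Signal reconstruction from phase or magnitude, \emph{IEEE Trans. Acoust. Speech Signal Process.} 28 (1980), 672--680.
\bibitem{HMW} T. Heinosaari, L. Mazzarella and M. M. Wolf, Quantum tomography under prior information, \emph{Comm. Math. Phys.} 318 (2013), 355--374.
\bibitem{HKR} M. J. Hopkins, N. J. Kuhn and D. C. Ravenel, Generalized group characters and complex oriented cohomology theories, \emph{J. Amer. Math. Soc.} 13 (2000), 553--594.
\bibitem{JF} L. Jacques and T. Feuillen, The importance of phase in complex compressive sensing, arXiv:2001.02529.
\bibitem{JW} D. C. Johnson and W. S. Wilson, The Brown--Peterson homology of elementary $p$-groups, \emph{Amer. J. Math.} 107 (1985), 427--453.
\bibitem{Land} P. S. Landweber, Homological properties of comodules over $MU_*(MU)$ and $BP_*(BP)$, \emph{Amer. J. Math.} 98 (1976), 591--610.
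\bibitem{LT} J. Lubin and J. Tate, Formal moduli for one-parameter formal Lie groups, \emph{Bull. Soc. Math. France} 94 (1966), 49--59.
\bibitem{OL} A. V. Oppenheim and J. S. Lim, The importance of phase in signals, \emph{Proc. IEEE} 69 (1981), 529--541.
\end{thebibliography}

\end{document}
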